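# A short proof of the periodic steady-state solution for queues with Erlang arrivals and service

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margolius expressed the periodic steady-state probabilities of the $E_k/E_m/1$ queue with periodic rates, at levels $j\ge1$, as an infinite series over characteristic roots. We give a short, self-contained proof of this formula. When its terms are grouped by frequency, the series is the Fourier series of a Lipschitz function, and each Fourier coefficient is a sum of $m$ residues in the unit disc. The proof covers all nonnegative, locally integrable periodic rates whose averages satisfy $0<\bar\lambda/k<\bar\mu/m$. It does not require $k$ and $m$ to be relatively prime. It also shows that truncation at frequency $q$ gives an error $O(q^{-k(j-1)-1})$ at each level $j\ge1$.

**Keywords** Erlang queues · Periodic rates · Fourier series · Generating functions

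## 1 Introduction

This paper concerns a single-server queue in which an arrival takes $k$ successive phases, each completed at rate $\lambda(t)$, and a service takes $m$ successive phases, each completed at rate $\mu(t)$. The rates are nonnegative, have period one, and are integrable over a period. They may jump, and they may vanish on intervals. We write $\bar\lambda$ and $\bar\mu$ for their averages and assume throughout the stability condition

$$0<\bar\lambda/k<\bar\mu/m. \tag{1}$$

With constant rates, such queues are classically treated by counting phases instead of customers; see Kleinrock [7]. Adan and Zhao [1] write the waiting time distribution of the $GI/E_m/1$ queue as a finite sum over the roots of a characteristic equation, which they split into $m$ fixed-point equations. With periodic rates, Harrison and Lemoine [6] and Breuer [3] study convergence to a periodic regime. Margolius develops a generating function method for this regime, first for scalar processes [8] and then for quasi-birth-death processes [9].

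The main result of Margolius [10] is an exact series for the periodic distribution of the $E_k/E_m/1$ queue. The derivation starts from a matrix formula of [9] and diagonalizes a $km\times km$ evolution operator using Kronecker products. It then computes the principal parts at infinitely many poles and adds them, referring to [9] for the exactness of the sum. All our comparisons are with the July 2021 version of [10].

Our proof rests on one observation: the $m$ terms of the series that share a frequency add up to a Fourier coefficient of a single Lipschitz function. Convergence and exactness are therefore settled before any root is located. No matrices, root asymptotics or infinite partial fraction expansions are needed. We use Rouché's theorem, the residue theorem for $m$ simple poles, and the convergence of Fourier series of Lipschitz functions. No result of [8–10] is assumed.

Several ingredients are borrowed. Integration of the generating function over one period is the method of [8–10]. The use of an integrated rate as a clock goes back at least to Clarke [4]. Our particular clock appears in [10, Section 5.1], where an analogy with Fourier coefficients is used to explain the decay of individual terms. Passing to averaged rates through a periodic exponential factor is familiar from Floquet theory and from the periodic risk model of Asmussen and Rolski [2]. Our root count uses the splitting in [1].

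Section 2 states the formula to be proved. Section 3 writes each probability as the sum of a Fourier series, and Section 4 completes the proof by evaluating the coefficients. Sections 5 and 6 deduce an error bound and the waiting time distribution.

## 2 Review of the series solution

The level $j$ is the number of customers present. Let $a\in\{0,\dots,k-1\}$ and $s\in\{0,\dots,m-1\}$ count the completed phases of the current arrival and service. The state probabilities are $p_{0,a}(t)$ and $p_{j,a,s}(t)$, $j\ge1$. A *periodic distribution* is a probability solution of the forward equations that has period one. The asymptotic periodic distribution studied in [10] is such a solution, and we use no other property of it.

In [10], $k$ and $m$ are relatively prime. For each $n\in\mathbb Z$, one takes the $m$ roots $y$ with $|y|>1$ of

$$\bar\lambda y^{m+k}-(\bar\lambda+\bar\mu+2\pi i n)y^k+\bar\mu=0, \tag{2}$$

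and sets $\chi=y^{km}$, $\chi^{1/k}=y^m$ and $\chi^{1/m}=y^k$. To avoid fractional powers, we write

$$z=\chi^{-1/m}=y^{-k},\qquad w=\chi^{1/k}=y^m,$$

and label the resulting pairs $(z_{\ell,n},w_{\ell,n})$, $1\le \ell\le m$. In components, the formula [10, equations (21)–(22)] is

$$p_{j,a,s}(t)=\sum_{n=-\infty}^{\infty}\ \sum_{\ell=1}^m f(z_{\ell,n},w_{\ell,n},t)\,z_{\ell,n}^{\,mj-s}\,w_{\ell,n}^{-a},\qquad j\ge1, \tag{3}$$

where

$$f(z,w,t)=\frac{1}{m\bar\lambda w-k\bar\mu z}\int_{t-1}^t e^{\int_u^t(\lambda(\nu)(w-1)+\mu(\nu)(z-1))\,d\nu}\,B(w,u)\,du \tag{4}$$

and

$$B(w,u)=\lambda(u)p_{0,k-1}(u)w^k-\mu(u)\sum_{b=0}^{k-1}p_{1,b,m-1}(u)w^b .$$

The pairs can be described without $y$. Define the polynomials

$$w_n(z)=1+\frac{\bar\mu(1-z)+2\pi i n}{\bar\lambda},\qquad \Delta_n(z)=z^m w_n(z)^k-1.$$

Equation (2) says that $w=w_n(z)$. If $\alpha m+\beta k=1$ with $\alpha,\beta\in\mathbb Z$, then $y\mapsto(y^{-k},y^m)$ maps $\mathbb C\setminus\{0\}$ bijectively onto $\{(z,w):z^mw^k=1\}$, with inverse $y=w^\alpha z^{-\beta}$. Hence

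$$\text{the } z_{\ell,n}\text{ are the zeros of }\Delta_n\text{ in }|z|<1,\qquad w_{\ell,n}=w_n(z_{\ell,n}). \tag{5}$$

We take (5) as the definition for arbitrary $k$ and $m$, and prove (3) in that generality.

## 3 Erlang arrivals and service, counted in phases

Let $r=mj-s$ be the number of service phases in the system, with $r=0$ at level zero. Put $v_{a,mj-s}=p_{j,a,s}$ and $v_{a,0}=p_{0,a}$. An arrival raises $r$ by $m$, and the completion of a service phase lowers it by one. The forward equations are therefore

$$\dot v_{a,r}=\lambda\,(v_{a-1,r}-v_{a,r})+\mu\,(v_{a,r+1}-\mathbf 1_{\{r\ge1\}}v_{a,r}), \tag{6}$$

where $v_{-1,r}$ means $v_{k-1,r-m}$ if $r\ge m$, and zero otherwise. On the circle $|z|=1$, define

$$P_a(z,u)=\sum_{r\ge0}v_{a,r}(u)z^{-r},\qquad P_{-1}=z^{-m}P_{k-1}.$$

Then $|P_a|\le1$, and (6) gives

$$\partial_uP_a=\lambda\,(P_{a-1}-P_a)+\mu\,(z-1)(P_a-v_{a,0}). \tag{7}$$

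Differential equations are understood in integrated form. The probabilities sum to one and the rates are integrable, so Fubini's theorem justifies (7) and the exchanges of integrals below.

Fix $t$. For $t-1\le u\le t$, let

$$x(u)=\frac1{\bar\lambda}\int_u^t\lambda(\nu)\,d\nu,\qquad c(u)=\int_u^t\mu(\nu)\,d\nu-\bar\mu\,x(u).$$

The function $x$ is continuous and nonincreasing, running from $1$ to $0$. The function $c$ vanishes at both endpoints. With $w=w_n(z)$, the exponential in (4) becomes

$$E_n(z,u):=e^{\int_u^t(\lambda(\nu)(w_n(z)-1)+\mu(\nu)(z-1))\,d\nu}=e^{2\pi i n x(u)}\,e^{c(u)(z-1)}. \tag{8}$$

Thus $E_n$ is entire in $z$ and equals $1$ at both $u=t-1$ and $u=t$. Used as an integrating factor in (7), it gives our key equation:

$$\partial_u(E_nP_a)=\lambda E_n\,(P_{a-1}-w_nP_a)+(1-z)\,\mu\,v_{a,0}\,E_n. \tag{9}$$

**The Fourier series.** Fix $a$ and $r\ge1$. For a continuous function $F$ on the unit circle, write

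$$[z^{-r}]F=\frac1{2\pi i}\oint_{|z|=1}z^{r-1}F(z)\,dz.$$

This coefficient vanishes when $F$ is entire. Set $g(u)=[z^{-r}]\big(E_0(z,u)P_a(z,u)\big)$. By periodicity, $g(t-1)=g(t)=v_{a,r}(t)$.

Apply $[z^{-r}]$ to (9) with $n=0$. The last term is entire and drops out, so $\dot g$ is $\lambda$ times a bounded function. Hence, for some constant $L$,

$$|g(u)-g(u')|\le L\,|x(u)-x(u')|.$$

In particular, $g$ is constant wherever $x$ is constant. It follows that $g=G\circ x$ for a Lipschitz function $G$ on $[0,1]$ with $G(0)=G(1)=v_{a,r}(t)$.

The Fourier series of a periodic Lipschitz function converges absolutely, and its sum equals the function at every point [5, Chapter 3]. Evaluating it at zero gives

$$v_{a,r}(t)=\sum_{n=-\infty}^\infty T_n,\qquad T_n=\int_0^1e^{2\pi i n\xi}G(\xi)\,d\xi. \tag{10}$$

Since $x$ is absolutely continuous, we may substitute $\xi=x(u)$. By (8),

$$T_n=\frac1{\bar\lambda}\,[z^{-r}]\int_{t-1}^t\lambda(u)E_n(z,u)P_a(z,u)\,du. \tag{11}$$

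It remains to show that $T_n$ is the inner sum in (3).

## 4 Singularity analysis

Fix $n$ and abbreviate $w=w_n(z)$.

**The roots.** For $|z|\le1$,

$$|w|\ge\operatorname{Re}w=1+\frac{\bar\mu}{\bar\lambda}(1-\operatorname{Re}z)\ge w_0(|z|)\ge1. \tag{12}$$

A zero of $\Delta_n$ on the unit circle has $|w|=1$, which forces $z=1$ and $n=0$. That zero is simple, because $\Delta_0'(1)=m-k\bar\mu/\bar\lambda<0$ by (1).

The sign of this derivative also gives $\rho^mw_0(\rho)^k>1$ for all $\rho<1$ close enough to $1$. By (12), the principal power $w^{-k/m}$ is analytic on the closed unit disc and has modulus less than $\rho$ on $|z|=\rho$. Apply Rouché's theorem and let $\rho\uparrow1$. For each $m$th root of unity $\omega$, the function $z-\omega w^{-k/m}$ then has exactly one zero in $|z|<1$, counted with multiplicity. These zeros are distinct, since each determines its $\omega=zw^{k/m}$. As

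$$\Delta_n(z)=w^k\prod_{\omega^m=1}\big(z-\omega w^{-k/m}\big),$$

the polynomial $\Delta_n$ has exactly $m$ zeros in $|z|<1$, all simple. At each of them,

$$\Delta_n'(z)=\frac mz-\frac{k\bar\mu}{\bar\lambda w}=\frac{m\bar\lambda w-k\bar\mu z}{\bar\lambda zw}\neq0. \tag{13}$$

**The residues.** Put

$$R_b=\int_{t-1}^t\lambda E_nP_b\,du,\qquad S_b=(1-z)\int_{t-1}^t\mu\,v_{b,0}E_n\,du,\qquad S=\sum_{b=0}^{k-1}w^bS_b.$$

The functions $S_b$ and $S$ are entire and vanish at $z=1$. The left side of (9) integrates to zero over the period, so on $|z|=1$,

$$wR_b-R_{b-1}=S_b\quad(0\le b<k),\qquad R_{-1}=z^{-m}R_{k-1}. \tag{14}$$

Multiply by $w^b$ and add. The sum telescopes to $(w^k-z^{-m})R_{k-1}=S$, so $R_{k-1}=z^mS/\Delta_n$. The only possible zero of the denominator on the circle is cancelled by $S(1)=0$.

Reading (14) downward from $b=k-1$ shows that $R_a$ differs from $w^{k-1-a}R_{k-1}$ by an entire function. Hence (11) becomes

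$$T_n=\frac1{2\pi i\,\bar\lambda}\oint_{|z|=1}\frac{z^{r+m-1}\,w^{k-1-a}\,S(z)}{\Delta_n(z)}\,dz. \tag{15}$$

The numerator is entire, and $z^mw^k=1$ at each zero of $\Delta_n$. The residue theorem and (13) give

$$T_n=\sum_{\ell=1}^m\frac{S(z_{\ell,n})}{m\bar\lambda w_{\ell,n}-k\bar\mu z_{\ell,n}}\;z_{\ell,n}^{\,r}\,w_{\ell,n}^{-a}. \tag{16}$$

To put the coefficient in the form (4), let $I(u)=\sum_{b=0}^{k-1}v_{b,0}(u)w^b$. Equation (6) at $r=0$ gives $\dot I=\lambda(w-1)I-B$, and therefore

$$\partial_u(E_nI)=E_n\big((1-z)\mu I-B\big).$$

Integrating over the period yields $S=\int_{t-1}^tE_nB\,du$. The fraction in (16) is thus $f(z_{\ell,n},w_{\ell,n},t)$. Substituting (16) into (10), with $r=mj-s$, proves the following theorem.

**Theorem 1.** *Let $k,m\ge1$. Let $\lambda$ and $\mu$ be nonnegative, locally integrable functions of period one that satisfy (1). For each $n\in\mathbb Z$, (5) defines exactly $m$ distinct pairs. Every periodic distribution of the queue satisfies (3), at every time $t$, every level $j\ge1$ and all phases $a,s$. With the sum over $\ell$ taken first, the series in $n$ converges absolutely.*

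For relatively prime $k$ and $m$, this is the formula of [10]. As in that paper, the coefficients are expressed through boundary probabilities. The form (16) uses only the idle probabilities $p_{0,b}$.

## 5 Error bound

Let $p^{(q)}_{j,a,s}(t)$ be the part of (3) with $|n|\le q$. We estimate the omitted terms from (15). Put

$$d=k(j-1)+a+1,\qquad \gamma=\max_{t-1\le u\le t}(-c(u)),\qquad \kappa_n=\frac{\sqrt{(\bar\lambda+\bar\mu)^2+4\pi^2n^2}-\bar\mu}{\bar\lambda}.$$

Then $0\le\gamma\le\bar\mu$. The numbers $\kappa_n$ increase with $|n|$ and exceed $1$ for $n\ne0$.

Let $n\neq0$, and multiply the integrand of (15) by $(z^mw^k)^{-j}$. This factor equals one at every zero of $\Delta_n$. The new numerator is $z^{m-1-s}w^{-d}S$, which is analytic on the closed disc by (12). The integral is therefore unchanged.

On the unit circle we have $|w|\ge\kappa_n$ and $|\Delta_n|\ge|w|^k-1$. Also $|E_n|\le e^{2\gamma}$ by (8), so $|S|\le2\bar\mu e^{2\gamma}|w|^{k-1}$. Together these give

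$$|T_n|\le\frac{2\bar\mu e^{2\gamma}}{\bar\lambda}\,\frac{\kappa_n^{-d-1}}{1-\kappa_n^{-k}}. \tag{17}$$

Now use $\kappa_n\ge(2\pi|n|-\bar\mu)/\bar\lambda$, and bound each of the two tails by an integral from $q$ to $\infty$.

**Corollary 2.** *Under the hypotheses of Theorem 1, for every $j\ge1$ and every integer $q>\bar\mu/(2\pi)$,*

$$\big|p_{j,a,s}(t)-p^{(q)}_{j,a,s}(t)\big|\le\frac{2\bar\mu e^{2\gamma}}{\pi d\,(1-\kappa_q^{-k})}\left(\frac{\bar\lambda}{2\pi q-\bar\mu}\right)^{d}. \tag{18}$$

*In particular, the error at level $j$ is $O(q^{-k(j-1)-1})$, uniformly in $t$ and the phases.*

The explicit bound in [10, Section 5] is stated for $j\ge3$ and has order $q^{-k(j-2)}$. Thus (18) covers two more levels and gains a factor of order $q^{-k-1}$. The constants differ, and we do not claim that (18) is smaller for every $q$.

As an illustration, take the example of [10], with $k=7$, $m=4$, $\lambda(t)=3-2\sin2\pi t$ and $\mu(t)=5+4\sin2\pi t$. Here $c(u)=\frac{22}{3}\int_u^t\sin2\pi\nu\,d\nu$, so $\gamma\le22/(3\pi)$ and $e^{2\gamma}<107$. For $q=10$, the bound (18) is below $3\times10^{-9}$ at all times and in all states of level $j\ge2$.

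## 6 Waiting time distribution

Let $W(t)$ be the time needed to finish the service phases present at time $t$. This is the wait before service of a customer added at time $t$, when service is in order of arrival. Fix $\tau\ge0$, and let $N$ be a Poisson variable with mean $M=\int_t^{t+\tau}\mu(\nu)\,d\nu$. Given that $r\ge1$ phases are present, the probability that $W(t)\le\tau$ is $\Pr\{N\ge r\}$. For $|z|<1$,

$$\sum_{r\ge1}z^r\Pr\{N\ge r\}=\frac{z}{1-z}\big(1-\mathbb E z^N\big)=\frac z{1-z}\big(1-e^{M(z-1)}\big).$$

Multiply (3) by $\Pr\{N\ge mj-s\}$ and sum over $j,a,s$. This sum may be exchanged with the sum over $n$. Indeed, each $d\ge1$ arises from exactly $m$ states, so (17) gives $\sum_{j,a,s}|T_n|=O(n^{-2})$ for $n\neq0$. The terms with $n=0$ decay geometrically in $j$. We obtain

$$\Pr\{0<W(t)\le\tau\}=\sum_{n=-\infty}^\infty\sum_{\ell=1}^m f(z_{\ell,n},w_{\ell,n},t)\Big(\sum_{a=0}^{k-1}w_{\ell,n}^{-a}\Big)\frac{z_{\ell,n}}{1-z_{\ell,n}}\Big(1-e^{M(z_{\ell,n}-1)}\Big).$$

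This is the series for the wait before service in [10, Section 6]. Adding the idle probability $\sum_a p_{0,a}(t)$ gives $\Pr\{W(t)\le\tau\}$.

## 7 Conclusion

The series (3) follows from two uses of the scalar equation (9). Taking a coefficient shows that each probability at a positive level is a value of a periodic Lipschitz function of the arrival clock. Integrating over a period expresses each Fourier coefficient of that function as a contour integral with at most $m$ poles. Evaluating this integral gives Margolius's formula, and estimating it gives the truncation bound.
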